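\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\allowdisplaybreaks

\title{\bf A Short Proof of the Bias Formula and Asymptotic Normality for Balancing Estimators in Causal Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The mediation functional can be estimated by combining two outcome regressions with two balancing weights. For a cross-fitted estimator of this type, Liu and Ghassami gave an exact bias formula and an asymptotic normality theorem. We derive both results from one pointwise decomposition of the score into noise and imbalance. The mean of the decomposition is the bias formula, and its absolute value gives the only variance bound that is needed. The proof is elementary. It uses neither Riesz representation nor a general theorem on debiased machine learning, and it dispenses with a bound on the mediator density ratio that the original proof uses but does not assume. The asymptotic linear expansion holds under the original hypotheses, and normality holds exactly when the influence function has finite variance. That condition is automatic for a bounded density ratio, and an example shows that it cannot be omitted in general. We also give a short proof of the bias formula for multiple mediators.
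\end{abstract}

\section{Introduction}\label{sec:intro}

Causal mediation analysis asks how much of a treatment effect passes through an intermediate variable. Under the usual identification assumptions, the answer is determined by the two treatment-specific means and by a nested conditional expectation called the mediation functional \citep{pearl}. \citet{tts} found its efficient influence function, which involves an inverse propensity score and a ratio of mediator densities. Since these are difficult to fit, several authors construct the weights from balancing conditions instead \citep{chan,kawato,lg}.

This paper concerns the theory of the two-stage estimator of \citet{lg}. Their Theorem~1 expresses its bias through the imbalance of the fitted weights, and their Theorem~2 deduces asymptotic normality. Their argument expands the score several times: once for the bias, once to bound a variance by eight terms, and once to bound the conditional mean of an empirical process.

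The most economical alternative that we know is the theory of nested functionals of \citet[Section~3]{cnss26}. It identifies the true weights as recursive Riesz representers, establishes a mixed bias formula, and appeals to the results of \citet{dml}. It assumes bounded true weights, bounded fitted weights, bounded conditional variances, and continuity of the nested maps, and for two stages it requires three products of rates. The recent analysis of a related estimator by \citet{qz} also bounds the weights and the conditional moments. Neither result contains the theorem of \citet{lg}, which allows unbounded fitted weights, uses unconditional moments, and requires two products of rates.

We give a direct proof. The score is affine in the two regressions, and its slopes are, up to sign, the two imbalances. We therefore expand it once, in the regressions, leaving the fitted weights in place. This has the following consequences.
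\begin{itemize}
\item One identity controls both the mean and the variance of the error. The mean appears in the form required by the rate assumption, and the variance follows from one pointwise inequality.
\item The balancing (Riesz) equations of the true weights are never used. There is no orthogonality or continuity condition to verify, and the asymptotic expansion follows from the second moment of a sample mean.
\item The expansion needs no upper bound on the density ratio. This closes a gap in the original proof for continuous mediators and shows exactly when its normality conclusion is valid.
\end{itemize}

The ingredients have precedents, and our contribution is the shorter argument assembled from them. Decompositions into noise and imbalance are basic to the balancing literature \citep{aiw,hw}. The closest is that of \citet[Equations (3)--(4) and Lemma~4.2]{vb} for dynamic treatments with linear outcome models; Proposition~\ref{prop:dec} is the same algebra for arbitrary regressions. Conditioning on the training sample and computing a second moment is the standard treatment of cross-fitting \citep{dml,kbg}. \citet{cnss21} note, for a single regression, that fourth moments can replace boundedness.

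Section~\ref{sec:model} fixes the notation. Section~\ref{sec:single} states the two main results, and Section~\ref{sec:multi} states the bias formula for multiple mediators. Theorems~\ref{thm:bias}--\ref{thm:multi} are numbered as in \citet{lg}. Their proofs are in the Appendix and use no result from the papers cited above.

\section{Model Description}\label{sec:model}

We observe $n$ independent copies of $O=(X,A,M,Y)$, consisting of covariates, a binary treatment, a mediator, and a real outcome. Throughout, $p(A=0\mid X)>0$ and $p(A=1\mid M,X)>0$ almost surely. The regressions are
\[
\mu_1(M,X)=E[Y\mid A=1,M,X],\qquad \mu_2(X)=E[\mu_1(M,X)\mid A=0,X],
\]
and the mediation functional is $\psi_0=E[\mu_2(X)]$; we assume that these expectations exist. The weights are
\begin{equation}\label{eq:weights}
\pi_1(X)=\frac{1}{p(A=0\mid X)},\qquad
\pi_2(M,X)=\frac{p(M\mid A=0,X)}{p(M,A=1\mid X)}=\pi_1(X)\,\frac{p(A=0\mid M,X)}{p(A=1\mid M,X)},
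\end{equation}
where the last equality is Bayes' rule. Omitting arguments, we write the score and the influence function as
\[
\phi=\mu_2+(1-A)\pi_1(\mu_1-\mu_2)+A\pi_2(Y-\mu_1),\qquad \Phi=\phi-\psi_0 .
\]

Fix $L\ge2$ and divide the sample into $L$ folds of size $m=n/L$.\footnote{Fold sizes may also differ by one. The average of the $L$ fold means of $\Phi$ then differs from its full-sample mean by $O_p(1/n)$, because $\Phi$ is integrable under the assumptions of Theorem~\ref{thm:can}. Nothing else in the proof changes.} For fold $\ell$, the functions $\hat\pi_1(X)$, $\hat\pi_2(M,X)$, $\hat\mu_1(M,X)$, and $\hat\mu_2(X)$ are fitted on the other folds, and $\hat\phi_\ell$ is the score with these functions in place of the true ones. The estimator is
\[
\hat\psi^{\mathrm{2S}}=\frac1L\sum_{\ell=1}^L E_{m,\ell}[\hat\phi_\ell],
\]
where $E_{m,\ell}$ is the average over fold $\ell$. We write $E_n$ for the average over the whole sample. The expectation $E$ and the norms $\|f\|_q=(E|f|^q)^{1/q}$ integrate over observations independent of the training folds, with the fitted functions held fixed. We drop the index $\ell$ when only one fold is involved.

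\section{Single-Mediator Case}\label{sec:single}

\subsection{Bias Analysis}

Each stage has a residual $r_k$, formed from the true regressions, and an imbalance $b_k$, formed from the fitted weights:
\begin{align*}
r_1&=(1-A)(\mu_1-\mu_2), & b_1&=(1-A)\hat\pi_1-1,\\
r_2&=A(Y-\mu_1), & b_2&=A\hat\pi_2-(1-A)\hat\pi_1 .
\end{align*}
The definitions of $\mu_2$ and $\mu_1$ say that
\begin{equation}\label{eq:res}
E[r_1\mid X]=0,\qquad E[r_2\mid M,X]=0 .
\end{equation}

\begin{proposition}\label{prop:dec}
For any fitted functions,
\begin{equation}\label{eq:dec}
\hat\phi=\mu_2+\underbrace{\hat\pi_1r_1+\hat\pi_2r_2}_{\text{noise}}
+\underbrace{b_1(\mu_2-\hat\mu_2)+b_2(\mu_1-\hat\mu_1)}_{\text{imbalance}} .
\end{equation}
\end{proposition}

By \eqref{eq:res}, the noise has mean zero whether or not the weights are correct. This gives the first main result.

\begin{theorem}\label{thm:bias}
In each fold, whenever the expectations below are finite,
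\[
E[\hat\phi]-\psi_0
=E\big[\{(1-A)\hat\pi_1-1\}(\mu_2-\hat\mu_2)\big]
+E\big[\{A\hat\pi_2-(1-A)\hat\pi_1\}(\mu_1-\hat\mu_1)\big].
\]
\end{theorem}

The left side is the bias of the fold estimator given its training sample. Averaging over the folds, and over the training samples when those expectations exist, gives the bias of $\hat\psi^{\mathrm{2S}}$.

\subsection{Asymptotic Normality}

We use two assumptions. The second is Assumption~5 of \citet{lg}, rewritten with $\|f^2\|_2=\|f\|_4^2$.

\begin{assumption}\label{ass:pos}
For some $\epsilon>0$, $p(A=0\mid X)\ge\epsilon$ almost surely. Moreover, $\|\pi_2\|_2<\infty$.
\end{assumption}

\begin{assumption}\label{ass:rate}
In each fold and for $k=1,2$:
\begin{enumerate}[label=(\alph*)]
\item $\|\hat\mu_k-\mu_k\|_2=o_p(1)$ and $\|\hat\mu_k^2-\mu_k^2\|_2=o_p(1)$.
\item $\|\hat\pi_k-\pi_k\|_4=o_p(1)$.
\item $\|\mu_k\|_4$ and $\|Y\|_4$ are finite.
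\item Both $\|E[b_1\mid X]\|_2\,\|\hat\mu_2-\mu_2\|_2$ and $\|E[b_2\mid M,X]\|_2\,\|\hat\mu_1-\mu_1\|_2$ are $o_p(n^{-1/2})$, where
\begin{align*}
E[b_1\mid X]&=p(A=0\mid X)\hat\pi_1-1,\\
E[b_2\mid M,X]&=p(A=1\mid M,X)\hat\pi_2-p(A=0\mid M,X)\hat\pi_1 .
\end{align*}
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:implied}
Assumption~\ref{ass:pos} follows from the hypotheses of \citet{lg}. Their Assumption~4 requires
\begin{equation}\label{eq:lgpos}
p(A=a\mid X)>\epsilon\quad\text{and}\quad p(M\mid A=a,X)>\epsilon,\qquad a=0,1,
\end{equation}
which gives the first part. Their $\hat\pi_2$ is chosen from a class of square-integrable functions (see their Equation~(4)), so Assumption~\ref{ass:rate}(b) gives the second. We need no uniform lower bound on the mediator density.
\end{remark}

\begin{theorem}\label{thm:can}
Under Assumptions~\ref{ass:pos} and~\ref{ass:rate},
\begin{equation}\label{eq:lin}
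\sqrt n\,(\hat\psi^{\mathrm{2S}}-\psi_0)=\sqrt n\,E_n[\Phi]+o_p(1).
\end{equation}
Consequently, $\sqrt n\,(\hat\psi^{\mathrm{2S}}-\psi_0)$ converges in distribution to $\mathcal N(0,E[\Phi^2])$ whenever $E[\Phi^2]<\infty$. This variance is finite if $\|\pi_2\|_4<\infty$, and in particular if $\pi_2$ is bounded.
\end{theorem}

\citet{lg} state normality without a variance condition, and their proof uses $\pi_2\le\epsilon^{-2}$. That bound follows from \eqref{eq:lgpos} for probability mass functions, but not for densities, which may be unbounded. Theorem~\ref{thm:can} gives their normality conclusion in every case in which it is true. Indeed, if $Z_1,Z_2,\dots$ are independent and identically distributed and $n^{-1/2}\sum_{i\le n}Z_i$ has a normal limit, then $E[Z_1^2]<\infty$ \citep[see][]{vakhania}. By \eqref{eq:lin}, finite variance is therefore necessary. The next example, which is not used in the proofs, shows that it can fail.

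\begin{example}\label{ex}
Let $X$ be constant and $p(A=1)=1/2$. On $(0,1)$, let $M$ be uniform given $A=1$ and have density $0.7\,t^{-0.3}$ given $A=0$. Put $Y=A\xi M^{-2/9}$, where $\xi$ is an independent uniform sign. Then
\[
\mu_1=\mu_2=\psi_0=0,\qquad \pi_2=1.4\,M^{-0.3},\qquad \Phi=1.4\,A\xi M^{-47/90}.
\]
Condition \eqref{eq:lgpos} holds with $\epsilon=1/3$. Both $E[Y^4]$ and $E[\pi_2^2]$ are finite, since $t^{-8/9}$ and $t^{-0.9}$ are integrable. Taking the fitted functions to be the true ones satisfies Assumption~\ref{ass:rate} and gives $\hat\psi^{\mathrm{2S}}=E_n[\Phi]$.

Fix $c>0$. For large $n$, $P(|\Phi|>c\sqrt n)$ is a positive multiple of $n^{-45/47}$, so $P(\max_i|\Phi(O_i)|>c\sqrt n)\to1$. Given everything except the sign of a largest term, at least one value of that sign makes $|\sum_i\Phi(O_i)|\ge\max_i|\Phi(O_i)|$. Hence $\liminf_nP(\sqrt n\,|\hat\psi^{\mathrm{2S}}-\psi_0|>c)\ge1/2$ for every $c$, and the estimator is not $\sqrt n$-consistent.
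\end{example}

\section{Multiple-Mediator Case}\label{sec:multi}

\subsection{Influence Function-Based Estimator}

Now let $M=(M_j,M_{-j})$, where $M_j$ is the mediator of interest and $M_{-j}$ collects the others. Suppose that the joint density of the two components given $(A,X)$ is positive on the product of their ranges. Write $E^a[\,\cdot\,]=E[\,\cdot\mid A=a,X]$. Let $E^\otimes$ denote integration, at fixed $X$, against the product of the laws of $M_j$ and $M_{-j}$ given $A=1$ and $X$. Define $\mu=E[Y\mid A=1,M,X]$ and
\[
\rho=\frac{p(M_j\mid A=0,X)}{p(M_j\mid A=1,X)},\qquad
\omega=\frac{p(M_j\mid A=1,X)\,p(M_{-j}\mid A=1,X)}{p(M_j,M_{-j}\mid A=1,X)},\qquad R=(1-\rho)\omega .
\]
The functional that identifies the exit indirect effect of \citet{xc} is
\[
\Delta^{M_j}=E\big[E^\otimes[(1-\rho)\mu]\big].
\]

Take fitted functions $\hat\pi(X)\ne1$, $\hat\rho(M_j,X)$, $\hat\omega(M,X)$, $\hat\mu(M,X)$, and $\hat\eta_1(M_j,X)$, and put $\hat R=(1-\hat\rho)\hat\omega$. The compatibility condition of \citet[Assumption~6]{lg} determines the remaining functions:
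\begin{gather*}
\hat\eta_2(v,X)=E^1[\{1-\hat\rho(M_j,X)\}\hat\mu(M_j,v,X)],\\
\hat\gamma_{1,1}=E^1[\hat\eta_1],\qquad \hat\gamma_{1,0}=E^1[\hat\rho\hat\eta_1],\qquad \hat\gamma_1=\hat\gamma_{1,1}-\hat\gamma_{1,0}.
\end{gather*}
With $\hat\eta_2$ evaluated at $(M_{-j},X)$, their estimator of $\Delta^{M_j}$ is the cross-fitted average of
\[
\hat\zeta=A\hat\pi\{\hat R(Y-\hat\mu)+\hat\eta_2-\hat\gamma_1+\hat\eta_1-\hat\gamma_{1,1}\}
+\frac{(1-A)\hat\pi}{\hat\pi-1}\{\hat\gamma_{1,0}-\hat\eta_1\}+\hat\gamma_1 .
\]

\subsection{Bias Analysis}

Suppose that the product of any of $1,\rho,\hat\rho$ with any of $\mu,\hat\mu,\hat\eta_1$ is almost surely integrable under $E^\otimes$. Let $\eta_1^*(t,X)=E^1[\hat\mu(t,M_{-j},X)]$, evaluated below at $(M_j,X)$, and define three functions of $X$:
\[
B_1=E^1[\hat R(\mu-\hat\mu)],\qquad B_2=E^1[\hat\eta_2]-\hat\gamma_1,\qquad B_3=\hat\gamma_{1,0}-E^0[\hat\eta_1].
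\]

\begin{theorem}\label{thm:multi}
In each fold, whenever the expectations below are finite,
\begin{align*}
E[\hat\zeta]-\Delta^{M_j}
&=E[(A\hat\pi-1)B_1]+E[(A\hat\pi-1)B_2]+E\Big[\Big\{\frac{(1-A)\hat\pi}{\hat\pi-1}-1\Big\}B_3\Big]\\
&\quad+E\big[E^1[(\hat R-R)(\mu-\hat\mu)]\big]+E\big[E^1[(\eta_1^*-\hat\eta_1)(\rho-\hat\rho)]\big].
\end{align*}
\end{theorem}

The proof writes the terms that must cancel as integrals under $E^\otimes$, where the cancellation is a single factorization.

\section{Conclusion}

For the two-stage balancing estimator, the identity that displays the bias also bounds the sampling error. This reduces the bias formula and the asymptotic expansion to two residual equations and elementary moment inequalities. A square-integrable second-stage weight is enough for the expansion. For a normal limit at the root-$n$ rate, the influence function must in addition have finite variance, which lower bounds on the mediator densities do not ensure.

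\newpage
\appendix

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Both sides of \eqref{eq:dec} are affine in $(\hat\mu_2,\hat\mu_1)$ with slopes $(-b_1,-b_2)$, and they agree at $(\hat\mu_2,\hat\mu_1)=(\mu_2,\mu_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
The noise in \eqref{eq:dec} is integrable because all the other terms are. Its two summands have disjoint supports, so each is integrable and has mean zero by \eqref{eq:res}. Take expectations in \eqref{eq:dec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:can}]
Fix a fold and put $D=\hat\phi-\phi$. Since $L$ is fixed, \eqref{eq:lin} follows if $\sqrt m\,E_m[D]=o_p(1)$. Let
\[
u=|\hat\pi_1-\pi_1|+|\hat\pi_2-\pi_2|,\qquad d=|\hat\mu_1-\mu_1|+|\hat\mu_2-\mu_2|,\qquad r=|r_1|+|r_2| .
\]
Assumption~\ref{ass:rate}(a)--(c) and the inequality $\|\hat\mu_k\|_4^2\le\|\hat\mu_k^2-\mu_k^2\|_2+\|\mu_k\|_4^2$ give
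\[
\|u\|_4+\|d\|_2=o_p(1),\qquad \|r+d\|_4=O_p(1).
\]
We work on the event that these norms are finite. It depends only on the training folds, and its probability tends to one. Since $\phi=\mu_2+\pi_1r_1+\pi_2r_2$, identity \eqref{eq:dec} reads
\begin{equation}\label{eq:D}
D=(\hat\pi_1-\pi_1)r_1+(\hat\pi_2-\pi_2)r_2+b_1(\mu_2-\hat\mu_2)+b_2(\mu_1-\hat\mu_1).
\end{equation}

\medskip\noindent
\textbf{Mean of $D$.}
The first two terms of \eqref{eq:D} have mean zero by \eqref{eq:res}. Condition the third on $X$ and the fourth on $(M,X)$. By the Cauchy--Schwarz inequality and Assumption~\ref{ass:rate}(d),
\[
|E[D]|\le\|E[b_1\mid X]\|_2\|\hat\mu_2-\mu_2\|_2+\|E[b_2\mid M,X]\|_2\|\hat\mu_1-\mu_1\|_2=o_p(n^{-1/2}).
\]

\medskip\noindent
\textbf{Norm of $D$.}
Since $1\le\pi_1\le\epsilon^{-1}$, both $|b_1|$ and $|b_2|$ are at most $u+\epsilon^{-1}+A\pi_2$. Thus \eqref{eq:D} gives $|D|\le u(r+d)+(\epsilon^{-1}+A\pi_2)d$, and
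\[
\|D\|_2\le\|u\|_4\|r+d\|_4+\epsilon^{-1}\|d\|_2+\|A\pi_2d\|_2 .
\]
The first two terms are $o_p(1)$, and so is the third if $\pi_2$ is bounded. In general, \eqref{eq:weights} gives $p(A=1\mid M,X)\pi_2\le\epsilon^{-1}$, so for every $K>0$,
\[
\epsilon\|A\pi_2d\|_2^2\le E[\pi_2d^2]\le K\|d\|_2^2+\|\pi_2I(\pi_2>K)\|_2\,\|d\|_4^2 .
\]
Here $\|d\|_2=o_p(1)$, $\|d\|_4=O_p(1)$, and $\|\pi_2I(\pi_2>K)\|_2\to0$ as $K\to\infty$. Letting $n\to\infty$ and then $K\to\infty$ shows that the third term is again $o_p(1)$. Hence $\|D\|_2=o_p(1)$.

\medskip
Given the training folds, $E_m[D]$ is an average of $m$ independent copies of $D$. Therefore
\[
V_n:=m\,E\big[(E_m[D])^2\big]=\|D\|_2^2+(m-1)(E[D])^2=o_p(1).
\]
By Markov's inequality, the conditional probability that $\sqrt m\,|E_m[D]|>t$ is at most $\min(1,V_n/t^2)$ for each $t>0$. Averaging over the training folds and using bounded convergence proves \eqref{eq:lin}.

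Finally, $\Phi=\mu_2-\psi_0+\pi_1r_1+\pi_2r_2$ has mean zero by \eqref{eq:res}, so the central limit theorem applies when $E[\Phi^2]<\infty$. The bound $\|\Phi\|_2\le\|\mu_2\|_2+(\epsilon^{-1}+\|\pi_2\|_4)\|r\|_4$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Since $E^1[\hat\eta_1]=\hat\gamma_{1,1}$,
\[
E[\hat\zeta\mid A,X]=A\hat\pi(B_1+B_2)+\frac{(1-A)\hat\pi}{\hat\pi-1}B_3+\hat\gamma_1 .
\]
After subtracting the first three terms of the claimed formula from $E[\hat\zeta]-\Delta^{M_j}$, we are therefore left with the expectation of
\[
G=B_1+(B_2+\hat\gamma_1)+B_3-E^\otimes[(1-\rho)\mu].
\]
The definitions of $\omega$ and $\rho$ give $E^1[\omega f]=E^\otimes[f]$ for $f=f(M,X)$, and $E^0[g]=E^\otimes[\rho g]$ for $g=g(M_j,X)$. Together with the compatibility condition, they yield
\begin{gather*}
B_1=E^1[(\hat R-R)(\mu-\hat\mu)]+E^\otimes[(1-\rho)(\mu-\hat\mu)],\\
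B_2+\hat\gamma_1=E^\otimes[(1-\hat\rho)\hat\mu],\qquad B_3=E^\otimes[(\hat\rho-\rho)\hat\eta_1].
\end{gather*}
The integrands under $E^\otimes$ in $G$ add up to
\[
(1-\rho)(\mu-\hat\mu)+(1-\hat\rho)\hat\mu+(\hat\rho-\rho)\hat\eta_1-(1-\rho)\mu=(\hat\mu-\hat\eta_1)(\rho-\hat\rho).
\]
Integrating out $M_{-j}$ replaces $\hat\mu$ by $\eta_1^*$. Hence
\[
G=E^1[(\hat R-R)(\mu-\hat\mu)]+E^1[(\eta_1^*-\hat\eta_1)(\rho-\hat\rho)],
\]
which gives the last two terms.
\end{proof}

\end{document}
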